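# How Much Normalization Does a Single-Index Quantile Factor Model Need? Minimax Rates for the Index Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Fan (2025) estimate the indices of a single-index quantile factor model at the rate $\delta=(NT)^{-1/2}$. They assume that the $r$ factors are orthonormal in the sample and that the loadings are orthogonal with distinct norms. We determine how far this normalization can be relaxed. We assume bounded strong factors and unknown links, each with a non-negligible Hermite coefficient of degree at least $r$. The loadings must stay uniformly linearly independent once degrees below $j$ are removed. Our upper bounds need polynomial links and $T=O(N)$, or smooth links and $T\le N^{\varsigma}$, where $\varsigma<1$ depends on the smoothness.

If $r\le 2j+1$, the rate $\delta$ is attainable uniformly with no normalization. If $r\ge 2j+2$, it is attainable uniformly if and only if the normalization holds up to $O(\delta)$ and the eigengap stays bounded away from zero. With a fixed eigengap and a normalization error $\eta\le1$, the minimax rate is $\delta^{1/\kappa}(\delta+\eta)^{1-1/\kappa}$, where $\kappa=\max\{1,r-2j\}$. For $j=0$, a fixed eigengap and i.i.d. factors that are orthonormal only in population, it is $N^{-1/(2r)}T^{-1/2}$.

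*Keywords:* Quantile latent factor, single-index model, rotation indeterminacy, minimax lower bound

## 1 Introduction

Latent factors are determined only up to a rotation. In a linear factor model this is harmless, since rotated loadings are again loadings and a convention can select one representative. The usual convention makes the factors orthonormal in the sample and the Gram matrix of the loadings diagonal with distinct entries (Bai and Ng, 2013).

The characteristics-augmented quantile factor (QCF) model of Xu and Fan (2025) gives each loading the form $\lambda_k(x'\theta_k)$. They adopt this convention and obtain the rate $(NT)^{-1/2}$ for $\theta_k$, their main parameter of interest. However, a linear combination of single-index functions is generally not a single-index function. The convention is therefore a restriction on the data. Even independent factors violate it, by a sample correlation of order $T^{-1/2}$.

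This paper asks how much of the restriction is needed. The single-index form carries information about the rotation, so one might hope to dispense with the normalization. The answer depends on the number of factors $r$ and on an integer $j$ such that no combination of the loadings is close to a polynomial of degree below $j$. The case $j=0$ is the ordinary rank condition, and $j=1$ asks that the demeaned loadings have full rank. For $j=0$, under the conditions of Sections 2 and 3, we obtain the following rates.

| Normalization | Minimax rate for the indices |
|---|---|
| Exact in sample, fixed eigengap | $(NT)^{-1/2}$ |
| Exact in sample, eigengap $\gamma\ge (NT)^{-1/2}$ | $(NT)^{-1/2}\gamma^{-(1-1/r)}$ |
| In population, i.i.d. factors, fixed eigengap | $N^{-1/(2r)}T^{-1/2}$ |
| Exact in sample or absent, no eigengap | $(NT)^{-1/(2r)}$ |

Three lines of work are related. The first concerns factor models with characteristics, for means (Connor and Linton, 2007; Fan, Liao and Wang, 2016) and for quantiles (Ma, Linton and Gao, 2021). These models have no index directions to estimate. Liu (2026) gives a minimax lower bound for quantile factor models, but it concerns the common component, which does not depend on the rotation.

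The second concerns uniqueness of sums of ridge functions (Diaconis and Shahshahani, 1984; Buhmann and Pinkus, 1999; Yuan, 2011). It is known from this work that low-degree polynomials obstruct uniqueness. We borrow from it the device of removing one direction at a time with an orthogonal vector. Comon, Qi and Usevich (2017) prove generic identifiability for vector-valued polynomial ridge decompositions, the closest noiseless analogue of our model. These results do not give uniform rates.

The third concerns colliding components in mixtures (Heinrich and Kahn, 2018) and in super-resolution (Batenkov, Goldman and Yomdin, 2021). Closest to us, Liu et al. (2022) find a resolution of order $(\text{noise})^{1/r}$ for $r$ sources under several illuminations. Their components have a known shape and become collinear as they collide. In our examples the loadings can remain exactly orthogonal. Moreover, collisions are harmless in our model when $r\le 2j+1$.

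We make three contributions. First, we prove a stability inequality with the exponent $\kappa=1\vee(r-2j)$, which combines the information in the normalization with that in the single-index form. Second, we construct nearly indistinguishable models showing that this exponent and the threshold $r=2j+1$ are sharp. Third, we give an estimator that attains the rates, without logarithmic loss, with unknown links and heterogeneous errors.

Section 2 presents the model and the estimator. Section 3 states the rates, Section 4 interprets them, and Section 5 concludes. Proofs are in the Appendix.

We use the following notation. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. The orthonormal Hermite polynomials are $h_\ell$, and $\mathcal H_{\mathbf p}(x)=\prod_i h_{p_i}(x_i)$. The vector of ones is $\mathbf 1$, and $\mathbf e_k$ is the $k$th coordinate vector.

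The integers $d\ge2$, $r\ge2$ and $0\le j<r<m$ are fixed, as are $\tau\in(0,1)$ and $K\ge2$. We take $N\ge3$ and $T\ge r$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on fixed quantities, never on $N,T,\eta$ or $\gamma$.

## 2 Methodology

### 2.1 Model

We observe $(y_{it},x_{it})\in\mathbb R\times\mathbb R^d$ for $i\le N$ and $t\le T$, where

$$
y_{it}=q_t(x_{it})+\epsilon_{it},\qquad q_t=\sum_{k=1}^r f_{t(k)}\Lambda_k,\qquad \Lambda_k(x)=\lambda_k(x'\theta_k).
$$

The error has conditional $\tau$-quantile zero. The indices and links are nonrandom, with $\|\theta_k\|=1$ and $\|\lambda_k\|\le K$. We treat two classes of links.

- **(P)** The links are polynomials of degree below $m$.
- **(S)** For a fixed integer $\beta>d$, the links are $\beta$ times continuously differentiable, and $|\lambda_k^{(i)}(w)|\le K(1+|w|)^m$ for $0\le i\le\beta$.

Put $b_{k,\ell}=\langle\lambda_k,h_\ell\rangle$. As in Xu and Fan (2025), we use the addition formula

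$$
h_\ell(x'\theta)=\sum_{|\mathbf p|=\ell}(\ell!/\mathbf p!)^{1/2}\,\theta^{\mathbf p}\,\mathcal H_{\mathbf p}(x). \tag{1}
$$

It identifies the degree-$\ell$ part of $\Lambda_k$, isometrically, with the tensor $b_{k,\ell}\theta_k^{\otimes\ell}$.

Let column $k$ of $\Gamma$ hold the Hermite coefficients of $\Lambda_k$ of degree below $m$. Let $\Gamma_{\ge j}$ retain the rows of degree at least $j$. Define

$$
\Sigma=T^{-1}\sum_t f_tf_t',\qquad V=(\langle\Lambda_i,\Lambda_k\rangle)_{i,k\le r}.
$$

Under (P), $V=\Gamma'\Gamma$. In general, $V$ is the limit of $\Gamma'\Gamma$ as the truncation order grows.

### 2.2 Model Identification

**Assumption 2.1.**

1. $\Sigma\succeq K^{-1}I_r$ almost surely.
2. $\max_{r\le\ell<m}|b_{k,\ell}|\ge K^{-1}$ for every $k$.
3. $\Gamma_{\ge j}'\Gamma_{\ge j}\succeq K^{-1}I_r$.

Parts 1 and 3 rule out weak factors. Part 2 requires nonlinearity, and Theorem 3.2(iii) shows that the degree $r$ cannot be lowered. The indices may coincide.

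**Assumption 2.2.** For given $\eta\in[0,\infty]$ and $\gamma\in[0,1]$, almost surely,

$$
\operatorname{def}:=\|\Sigma-I_r\|\vee\|V-\operatorname{diag}V\|\le\eta,\qquad \min_{i\ne k}|V_{ii}-V_{kk}|\ge\gamma .
$$

We call $\operatorname{def}$ the defect and $\gamma$ the eigengap. The normalization of Xu and Fan corresponds to $\eta=0$ and a fixed $\gamma>0$. The choice $\eta=\infty$, $\gamma=0$ imposes nothing.

Let $\operatorname{dist}(\theta,\vartheta)=\|\theta\theta'-\vartheta\vartheta'\|$, the sine of the angle between two unit vectors. Our loss $d_H$ is the induced Hausdorff distance between index sets $\Theta=\{\theta_1,\dots,\theta_r\}$. We use sets because multiplicities need not be identified without an eigengap. For example,

$$
\{(h_3(x_1)\pm1)/\sqrt2,\ h_3(x_2)\}\quad\text{and}\quad\{h_3(x_1),\ (h_3(x_2)\pm1)/\sqrt2\}
$$

are orthonormal bases of the same space.

Let $\mathcal S$ be the compact set of tuples $S=(\{\theta_k\},\{b_{k,\ell}\}_{\ell<m},\Sigma,V)$ that satisfy Assumption 2.1, with $\|\theta_k\|=1$, $|b_{k,\ell}|\le K$, $\|\Sigma\|\le K^2$ and $\|V\|\le rK^2$. Here $\Sigma$ and $V$ are treated as free symmetric matrices. Define

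$$
\Omega_1(S)=\Gamma\Sigma\Gamma',\qquad \Omega_2(S)=\Gamma\Sigma V\Sigma\Gamma',\qquad \kappa=1\vee(r-2j).
$$

**Proposition 2.1.** *Let $S,\tilde S\in\mathcal S$ have defects at most $\zeta$, and let $S$ have eigengap at least $\gamma\in[0,1]$. Suppose that $\sum_{a=1}^2\|\Omega_a(S)-\Omega_a(\tilde S)\|\le e$, where $e>0$. Then*

$$
d_H(\Theta,\tilde\Theta)\le Ce^{1/\kappa}\bar\phi^{\,1-1/\kappa},\qquad \bar\phi=1\wedge\frac{e+\zeta}{\gamma}.
$$

*If the indices of $S$ are pairwise at distance at least $\Delta>0$, then also $d_H(\Theta,\tilde\Theta)\le C_\Delta e$.*

A ratio with denominator $\gamma=0$ is read as $\infty$. The normalization alone fixes the rotation to within $\bar\phi$. The single-index form supplies the further factor $(e/\bar\phi)^{1/\kappa}$.

### 2.3 Estimation

We estimate each $q_t$, form the sample analogues of $\Omega_1$ and $\Omega_2$, and fit the index structure to them.

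The first step works on cubes, called cells. Under (P), take the single cell $[0,1]^d$ and set $p=m-1$. Under (S), set $p=\beta-1$ and take the cubes in a grid of side $l_N=N^{-1/(\beta+d)}$ that meet $\{\|x\|\le\log N\}$.

Let $z(\cdot)$ be an orthonormal basis of the polynomials of degree at most $p$ under the uniform law on the unit cube. Carry it to each cell by translation and scaling. Choose $J$ so that, for any choice of one point from each of the $J^d$ congruent subcubes, the average of $zz'$ has eigenvalues in $[1/2,2]$. This is possible because these averages are Riemann sums for the identity matrix.

For a cell with centre $x_0$, put $R=C_0(1+\|x_0\|)^m$. Take $C_0$ large enough that $|q_t|\le R-1$ on the cell whenever $\|f_t\|\le K$. Put $n_0=\lceil4KR/c_0\rceil$, with the constant $c_0$ of (A.6).

**Algorithm 1.**

**Step 1.** For each period and cell, let $n^*$ be the smallest number of observations in a subcube. For $n\le n^*$, block $n$ consists of the $n$th observation from each subcube. Starting from $a_0=0$, run the Robbins and Monro (1951) recursion

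$$
a_n=\operatorname{Proj}_{\{\|a\|\le R\}}(a_{n-1}+\sigma_nU_n),\qquad \sigma_n=\frac{2R}{c_0(n+n_0)},
$$

$$
U_n=J^{-d}\sum_{i\in\text{block }n}z(x_{it})\big(\tau-1\{y_{it}\le z(x_{it})'a_{n-1}\}\big).
$$

Set $\hat q_t=z'a_{n^*}$ on the cell. Under (P), extend this polynomial to $\mathbb R^d$. Under (S), set $\hat q_t=0$ outside the cells.

**Step 2.** With $\hat\psi_t=(\langle\hat q_t,\mathcal H_{\mathbf p}\rangle)_{|\mathbf p|<m}$, compute

$$
\hat\Omega_1=T^{-1}\sum_t\hat\psi_t\hat\psi_t',\qquad \hat\Omega_2=T^{-2}\sum_{s,t}\langle\hat q_s,\hat q_t\rangle\hat\psi_s\hat\psi_t'.
$$

**Step 3.** With $\delta=(NT)^{-1/2}$, return the index set $\hat\Theta$ of a measurable minimizer over $\mathcal S$ of

$$
\mathcal Q(S)=\frac1\delta\sum_{a=1}^2\|\Omega_a(S)-\hat\Omega_a\|+\frac{\operatorname{def}(S)}{\delta+\eta}.
$$

The estimator uses $\eta$ and the fixed constants, but not $\gamma$. Step 3 is a nonconvex problem whose dimension does not grow with $N$ or $T$.

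## 3 Asymptotic Theory

### 3.1 Assumptions

**Assumption 3.1.** For each $t$, $\|f_t\|\le K$. The vectors $x_{1t},\dots,x_{Nt}$ are independent, with densities at least $K^{-1}$ times the standard Gaussian density.

Dependence over time is unrestricted, so the characteristics may be time-invariant. They may also have heavy tails.

**Assumption 3.2.** Let $\mathcal F_{t-1}$ be generated by the factors and characteristics up to time $t$ and the errors up to time $t-1$. Given $\mathcal F_{t-1}$, the errors $\epsilon_{1t},\dots,\epsilon_{Nt}$ are independent, with $\tau$-quantile zero. Their conditional densities $g_{it}$ are $K$-Lipschitz, and $g_{it}(0)\ge K^{-1}$.

This follows the martingale condition of Xu and Fan (2025) and requires no moments of the errors. Taken as a whole, our assumptions and theirs are not nested.

**Assumption 3.3.** Under (P), $T\le KN$. Under (S), $T\le N^{\varsigma}$ for a fixed $\varsigma<(\beta-d)/(\beta+d)$.

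For either class of links, let $\mathcal M(\eta,\gamma)$ be the set of models satisfying Assumptions 2.1, 2.2, 3.1 and 3.2. Put

$$
\phi=1\wedge\frac{\delta+\eta}{\gamma},\qquad \underline\kappa=\Big\lfloor\frac r{j+1}\Big\rfloor,\qquad \mathcal R(\eta,\gamma)=\inf_{\check\Theta}\sup_{\mathcal M(\eta,\gamma)}\mathbb E\,d_H(\check\Theta,\Theta),
$$

where the infimum is over all estimators.

### 3.2 Asymptotic Properties

We begin with the upper bound.

**Theorem 3.1.** *Under Assumption 3.3, Algorithm 1 satisfies*

$$
\sup_{\mathcal M(\eta,\gamma)}\mathbb E\,d_H(\hat\Theta,\Theta)\le C\delta^{1/\kappa}\phi^{1-1/\kappa}.
$$

*Over the models whose indices are pairwise at distance at least $\Delta>0$, its risk is at most $C_\Delta\delta$.*

Thus the normalization is unnecessary for fixed distinct indices. When $r\le2j+1$, it is unnecessary uniformly over all configurations. The next theorem shows what is lost otherwise.

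**Theorem 3.2.** *Let $K\ge K_0(r)$, a sufficiently large constant. In each case below, every estimator satisfies $\mathbb P\{d_H(\check\Theta,\Theta)\ge c\rho\}\ge1/4$ at some model of the stated class.*

*(i) Over $\mathcal M(\eta,\gamma)$, one may take $\rho=\delta^{1/\kappa}\{1\wedge(\delta+\eta)\}^{1-1/\kappa}$.*

*(ii) Over the models in $\mathcal M(\eta,\gamma)$ with exactly diagonal $V$, one may take $\rho=\delta^{1/\underline\kappa}\phi^{1-1/\underline\kappa}$.*

*(iii) If part 2 of Assumption 2.1 is dropped, one may take $\rho=\phi$, using links of degree at most $r-1$. For $\gamma=0$, the index set is then unidentified even when $\eta=0$.*

These bounds do not require Assumption 3.3. They use i.i.d. Gaussian characteristics, known Gaussian errors and links of degree at most $r$. Combining the two theorems gives the main result.

**Corollary 3.1.** *Let $K\ge K_0(r)$ and let Assumption 3.3 hold.*

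*(i) We have*

$$
\mathcal R(\eta,\gamma)\asymp\delta^{1/\kappa}\phi^{1-1/\kappa}
$$

*whenever $\gamma\vee\eta\ge K^{-1}$. If $j=0$ or $r\le2j+2$, this holds for all $(\eta,\gamma)$.*

*(ii) Consider any sequence of $(N,T,\eta,\gamma)$ with $NT\to\infty$. If $r\le2j+1$, then $\mathcal R(\eta,\gamma)=O(\delta)$. If $r\ge2j+2$, then $\mathcal R(\eta,\gamma)=O(\delta)$ if and only if $\eta=O(\delta)$ and $\liminf\gamma>0$.*

Under the ordinary rank condition $j=0$, part (ii) shows that both halves of the normalization are needed for a uniform root-$NT$ rate as soon as there are two factors. We next treat random factors, whose defect is typically of order $T^{-1/2}$.

**Theorem 3.3.** *Consider models with i.i.d. factors, $\mathbb Ef_tf_t'=I_r$, and diagonal $V$ with eigengap at least $K^{-1}$. Retain parts 2 and 3 of Assumption 2.1 and Assumptions 3.1–3.3, and let $T\to\infty$.*

*(i) Algorithm 1 with $\eta=T^{-1/2}$ satisfies $d_H(\hat\Theta,\Theta)=O_P(N^{-1/(2\kappa)}T^{-1/2})$, uniformly over these models.*

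*(ii) If $K\ge K_0(r)$, every estimator has error at least $cN^{-1/(2\underline\kappa)}T^{-1/2}$ with probability at least $1/4$ at one of these models. This holds even for a known factor law with independent coordinates.*

*In particular, the minimax rate for $j=0$ is $N^{-1/(2r)}T^{-1/2}$.*

For $j=0$, moving the normalization from the sample to the population therefore reduces the worst-case effective cross-section from $N$ to $N^{1/r}$.

## 4 Understanding the Rates

### 4.1 The Source of the Exponents

The following informal calculation illustrates $r=2$ and $j=0$. Let $g$ be a centred nonlinear polynomial of unit norm. For small $s$, the loadings

$$
\Lambda_\pm(x)=\{1\pm g(x_1\pm sx_2)\}/\sqrt2
$$

are nearly orthonormal. Up to $O(s^2)$, they span the same space as $g(x_1)$ and $1+sx_2g'(x_1)$. For every bounded $u$,

$$
g(x_1)+u\{1+sx_2g'(x_1)\}=u+g(x_1+usx_2)+O(s^2).
$$

Rotated loadings are thus almost single-index. A rotation by $\phi$ moves the indices by about $\phi s$ and changes the fit by about $\phi s^2$. Setting $\phi s^2=\delta$ gives the error $(\delta\phi)^{1/2}$.

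This example has a nearly constant combination of loadings, which $j\ge1$ excludes. Lemma A.1 shows that instability in general requires at least $j+1$ separate clusters, each containing at least two indices. This is impossible when $r\le2j+1$. Otherwise it leaves at most $r-2j$ indices for any one cluster.

### 4.2 Comparison with the Eigen-decomposition Estimator

Take $\theta_1\perp\theta_2$, $g=(h_1+h_2)/\sqrt2$, $\lambda_1=2g$ and $\lambda_2=g$. Let $\Sigma$ have unit diagonal and off-diagonal entry $\varrho\in(0,1/2)$. The leading eigenvector of $\Gamma\Sigma\Gamma'$ represents

$$
\cos\alpha\;g(x'\theta_1)+\sin\alpha\;g(x'\theta_2),\qquad \tan2\alpha=4\varrho/3 .
$$

Even with an error-free first step, the degree-one recovery formula of Xu and Fan therefore misses $\theta_1$ by the angle $\alpha$. This example has $r=2$ and $j=1$, so Algorithm 1 has risk $O(\delta)$ whatever the value of $\varrho$.

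The empirical fits of Xu and Fan have three or four factors with linear or quadratic links, so part 2 of Assumption 2.1 fails for them. For three quadratic links, Theorem 3.2(iii) shows that no method can uniformly improve on the accuracy $\phi$ supplied by the normalization.

## 5 Conclusion

Under our conditions, the normalization of the QCF model is redundant when $r\le2j+1$. When $r\ge2j+2$, it is necessary for uniform root-$NT$ estimation, up to an error of order $(NT)^{-1/2}$. The exact cost of relaxing it is determined for every $j$ when the eigengap is fixed, and for every eigengap when $j=0$.

One case remains open. Suppose that $j\ge1$ and $r>2j+2$. If both $\gamma$ and $\eta$ vanish, or if $V$ is required to be exactly diagonal, our bounds have the different exponents $\underline\kappa$ and $\kappa$. They settle whether the root-$NT$ rate is attainable, but not the exact slower rate.

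# Appendix

Section A.1 proves the results of the text. It relies on five lemmas, which are stated and proved in Section A.2.

## A.1 Proof of the Main Results

### Proof of Proposition 2.1

Since $d_H\le1$ and $\bar\phi\ge e\wedge1$, we may assume that $e$ is below a small constant.

**Step 1: a mixing matrix.** We have $\tilde\Gamma=\Omega_1(\tilde S)\tilde\Gamma(\tilde\Gamma'\tilde\Gamma)^{-1}\tilde\Sigma^{-1}$. Replacing $\Omega_1(\tilde S)$ by $\Omega_1(S)$ gives $\tilde\Gamma=\Gamma A+O(e)$ with $\|A\|\le C$. Equivalently,

$$
\tilde b_{k,\ell}\tilde\theta_k^{\otimes\ell}=\sum_iA_{ik}b_{i,\ell}\theta_i^{\otimes\ell}+O(e),\qquad \ell<m. \tag{A.1}
$$

Substitute $\tilde\Gamma=\Gamma A+O(e)$ into $\Omega_1(\tilde S)$ and $\Omega_2(\tilde S)$, and apply the bounded left inverse of $\Gamma$. This gives

$$
A\tilde\Sigma A'=\Sigma+O(e),\qquad A\tilde\Sigma\tilde V\tilde\Sigma A'=\Sigma V\Sigma+O(e). \tag{A.2}
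$$

The first relation implies $\|A^{-1}\|\le C$. Hence every row and every column of $A$ has an entry of modulus at least $c$.

**Step 2: clusters.** Apply Lemma A.1 with $Ce$ in place of $e$. In alternative (a), Step 1 gives $d_H\le Ce$, which suffices. This also proves the assertion for separated indices.

We may therefore assume alternative (b). Then $\kappa=r-2j$, and at most $\kappa$ of the $\theta_i$ lie within distance $c_1$ of any direction.

**Step 3: removing directions.** Fix $k$, and choose $\ell\ge r$ with $|\tilde b_{k,\ell}|\ge K^{-1}$. Put $d_i=\operatorname{dist}(\theta_i,\tilde\theta_k)$. Choose unit vectors $v_i\perp\theta_i$ with $v_i'\tilde\theta_k=d_i$. Then

$$
|v_i'\theta_h|\le\operatorname{dist}(\theta_i,\theta_h)\le d_i+d_h .
$$

For $\mathcal J\subseteq\{1,\dots,r\}$, contract (A.1) with the vectors $v_i$, $i\in\mathcal J$, and with $\ell-|\mathcal J|$ copies of $\tilde\theta_k$. The terms indexed by $\mathcal J$ vanish, so

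$$
\prod_{i\in\mathcal J}d_i\le Ce+C\sum_{h\notin\mathcal J}|A_{hk}|\prod_{i\in\mathcal J}(d_i+d_h). \tag{A.3}
$$

Taking $\mathcal J=\{1,\dots,r\}$ and using Step 2 gives $\min_id_i\le Ce^{1/\kappa}$.

The eigengap has not been used so far. We may therefore repeat Steps 1–3 with $S$ and $\tilde S$ exchanged, and conclude that $d_H\le Ce^{1/\kappa}$. This proves the proposition when $\bar\phi\ge c_2$, for any fixed $c_2>0$.

**Step 4: using the normalization.** Let $\bar\phi<c_2$, with $c_2$ small. By (A.2),

$$
AA'=I_r+O(e+\zeta),\qquad A(\operatorname{diag}\tilde V)A'=\operatorname{diag}V+O(e+\zeta).
$$

Thus also $A'A=I_r+O(e+\zeta)$. Multiplying the second relation on the right by $A$ yields

$$
|A_{ik}|\,|\tilde V_{kk}-V_{ii}|\le C(e+\zeta).
$$

For each $k$, at most one $V_{ii}$ is at distance less than $\gamma/2$ from $\tilde V_{kk}$. So all but one of the entries in each column of $A$ are $O(\bar\phi)$. The exceptional entries occupy different rows, since every row has an entry of modulus at least $c$. Relabel so that they lie on the diagonal.

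Fix $k$. Inequality (A.3) with $\mathcal J=\{k\}$ gives $d_k\le C\bar\phi<c_1$. Now put

$$
s=(e/\bar\phi)^{1/\kappa}\le1,\qquad \mathcal J=\{k\}\cup\{i:d_i>s\}.
$$

At most $\kappa-1$ indices $i\ne k$ have $d_i\le c_1$. Hence $\prod_{i\in\mathcal J\setminus\{k\}}d_i\ge cs^{\kappa-1}$. For $h\notin\mathcal J$ we have $d_h\le s$, and so $d_i+d_h\le2d_i$ for $i\in\mathcal J\setminus\{k\}$. Dividing (A.3) by this product gives

$$
d_k\le Ces^{1-\kappa}+C\bar\phi(d_k+s).
$$

For small $c_2$, the term $C\bar\phi d_k$ can be absorbed on the left. Since $es^{1-\kappa}=\bar\phi s$, we obtain $\operatorname{dist}(\theta_k,\tilde\theta_k)\le C\bar\phi s$ for every $k$, as required. ∎

### Proof of Theorem 3.1

Let $S^0$ be the true tuple, $\hat S$ the minimizer, and $Z=1+\mathcal Q(S^0)$. Lemma A.5 gives $\mathbb EZ\le C$.

Since $\mathcal Q(\hat S)\le\mathcal Q(S^0)$, Proposition 2.1 applies to $(S^0,\hat S)$ with $e=2Z\delta$ and $\zeta=Z(\delta+\eta)$. These values give $\bar\phi\le3Z\phi$. Hence

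$$
d_H(\hat\Theta,\Theta)\le CZ\delta^{1/\kappa}\phi^{1-1/\kappa}, \tag{A.4}
$$

and $d_H(\hat\Theta,\Theta)\le C_\Delta Z\delta$ for separated indices. Take expectations. ∎

### Proof of Theorem 3.2

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). Suppose that two models have index sets at distance at least $2\rho'$, and data laws at total variation distance at most $1/2$. Then every estimator errs by at least $\rho'$ with probability at least $1/4$ under one of them.

**The two models.** The characteristics are i.i.d. $N(0,I_d)$. Independently of them, the errors are i.i.d. normal with variance one and $\tau$-quantile zero.

Let $T_k$ count the periods with $t\equiv k\pmod r$, and put $f_t=(T/T_k)^{1/2}\mathbf e_k$ in those periods. Then $\Sigma=I_r$ and $\|f_t\|^2\le2r$. Let $W=\operatorname{diag}(\sqrt{1+2k\gamma})_{k\le r}$.

Take $G$ from Lemma A.2, and $B$ and $\tilde G$ from Lemma A.3, with the choices made below. The first model has loadings $WG$ and factors $f_t$. It satisfies Assumption 2.2 with defect zero. The second has loadings $W\tilde G$ and factors $Yf_t$, where $Y=W^{-1}(B')^{-1}W$. Thus

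$$
\tilde q_t-q_t=f_t'WB^{-1}(\tilde G-BG).
$$

Let $c_*>0$ be small, depending only on $r$. In each case we will arrange that

$$
\|B-I_r\|\le Cc_*,\qquad \|\tilde G-BG\|\le Cc_*\delta,\qquad d_H(\Theta,\tilde\Theta)\ge\omega/4, \tag{A.5}
$$

where $\omega$ is of order $c_*\rho$ and $C$ depends only on $r$. For the last inequality we use $\operatorname{dist}(\theta(u),\theta(v))\ge|u-v|/2$, valid for $|u|,|v|\le1$.

Given (A.5), the Kullback–Leibler divergence between the data laws is

$$
\frac N2\sum_t\|\tilde q_t-q_t\|^2\le Cc_*^2 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$ for small $c_*$.

Also $\|\tilde G-G\|\le Cc_*$, so the lower bounds in Lemma A.2(iii)–(iv) carry over to $\tilde G$ with smaller constants. For $K\ge K_0(r)$, both models therefore satisfy (P), (S), and Assumptions 2.1, 3.1 and 3.2. The one exception is part 2 of Assumption 2.1 when $\nu=0$. It remains to verify (A.5), and Assumption 2.2 for the second model.

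**Part (ii).** Take $\nu=\sigma$ and cluster sizes $n_a\ge\underline\kappa$. Set

$$
s_a=s=(\delta/\phi)^{1/\underline\kappa},\qquad \omega=c_*\phi s,\qquad \mathbf a=\omega\mathbf 1 .
$$

The eigenvalues of $D$ are $cs$-separated. First-order perturbation theory for the symmetric matrix $D+\omega\mathbf 1\mathbf 1'$ gives an orthogonal diagonalizing matrix $B$ and eigenvalues $\tilde u_k$ with

$$
\|B-I_r\|\le C\omega/s=Cc_*\phi,\qquad \tilde u_k=u_k+\omega+O(\omega^2/s).
$$

Every new node is at least $\omega/2$, whereas $u_1=0$. Moreover, $\omega\chi\le Cc_*\phi s^{\underline\kappa}=Cc_*\delta$. So (A.5) holds.

By Lemma A.3(ii), we may take $\tilde G$ orthonormal. Both models then have $V=W^2$. Since $B$ is orthogonal,

$$
Y-B=W^{-1}\{(B-I_r)(W-I_r)-(W-I_r)(B-I_r)\}.
$$

Thus $\|Y-B\|\le Cc_*\phi\gamma\le Cc_*(\delta+\eta)$. If $\eta\ge\delta$, the defect $\|YY'-I_r\|$ is at most $\eta$. If $\eta<\delta$, use the factors $Bf_t$ instead. Their defect is zero, and $\tilde q_t$ changes by only $O(c_*\delta)$, so the divergence bound still holds.

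**Part (iii).** Repeat part (ii) with $\nu=0$, $s=1$ and $\omega=c_*\phi$. Now $\chi=0$, the links have degree at most $r-1$, and $\tilde G=BG$. If $\gamma=0$, then $W=I_r$ and $Y=B$. Both models then have defect zero and the same data law.

**Part (i).** The classes are nested, so assume $\gamma=1$ and $\eta\le1$. If $\kappa=1$ or $\eta\le\delta$, the claimed bound has order $\delta$ and follows from part (ii).

Otherwise put $s=(\delta/\eta)^{1/\kappa}$ and $\nu=\sigma$. Give cluster $0$ the size $\kappa$ and the spacing $s_0=s$. Give each of the other $j$ clusters the size $2$ and the spacing $s_a=s^{\kappa-1}$. Then $\chi\le Cs^{\kappa-1}$.

Take $\omega=c_*\eta s$ and $\mathbf a=-\omega\mathbf e_1$. Let $B$ agree with $I_r$ outside its first row, and set $B_{1i}=\omega/(\omega+u_i)$. Direct multiplication gives

$$
B(D+\mathbf a\mathbf 1')=\operatorname{diag}(-\omega,u_2,\dots,u_r)B .
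$$

Since $u_i\ge cs$ for $i\ge2$, we have $\|B-I_r\|\le Cc_*\eta$. Also $\omega\chi\le Cc_*\delta$, and the node $-\omega$ is at distance at least $\omega$ from every old node. So (A.5) holds.

The second model has $\Sigma=I_r+O(c_*\eta)$ and $V=W^2+O(c_*\eta)$. Its defect is at most $\eta$ and its eigengap is at least one. ∎

### Proof of Corollary 3.1

If $\gamma\vee\eta\ge K^{-1}$, then $\phi\asymp1\wedge(\delta+\eta)$, and Theorem 3.2(i) matches Theorem 3.1. If $j=0$ or $r\le2j+2$, then $\underline\kappa=\kappa$, and Theorem 3.2(ii) matches it. This proves (i), and also (ii) when $r\le2j+1$.

If $r\ge2j+2$, then $\underline\kappa\ge2$, so

$$
c(\phi/\delta)^{1/2}\le\mathcal R(\eta,\gamma)/\delta\le C\phi/\delta .
$$

As $\delta\to0$, the ratio $\phi/\delta$ stays bounded exactly when $\eta=O(\delta)$ and $\liminf\gamma>0$. ∎

### Proof of Theorem 3.3

(i) Bounded i.i.d. factors satisfy $\mathbb E\|\Sigma-I_r\|^2\le C/T$. Together with Lemma A.5, this gives $\mathbb EZ\le C$ in the proof of Theorem 3.1. It also gives $S^0\in\mathcal S$ with probability at least $1-C/T$. On that event, (A.4) holds with $\phi\asymp T^{-1/2}$.

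(ii) Fix a product law $P$ with mean zero and identity covariance, whose density $\pi$ has a smooth, compactly supported square root. Use the construction of Theorem 3.2(ii) with $\gamma=1$ and $\eta=T^{-1/2}$. Then $\|Y-I_r\|\le Cc_*T^{-1/2}$.

Draw $f_t$ i.i.d. from $P$, independently of the characteristics and errors. Compare the three models with loadings and factors

$$
(WG,\ f_t),\qquad (W\tilde G,\ Yf_t),\qquad (W\tilde G,\ f_t).
$$

Conditioning on $\{f_t\}$, the earlier divergence bound shows that the first two data laws are within $1/4$ in total variation.

The Hellinger distance between $P$ and its image under $Y$ is the Lebesgue $L^2$ norm of $|\det Y|^{-1/2}\sqrt\pi(Y^{-1}\cdot)-\sqrt\pi$. This is at most $C\|Y-I_r\|$. Squared Hellinger distance is subadditive over products, so the last two data laws are within $Cc_*\le1/4$ in total variation.

The first and third models belong to the stated class. Apply the two-point bound to them. ∎

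## A.2 Preliminary Lemmas

**Lemma A.1.** *There is $c_1\in(0,1)$ with the following property. Let $S,\tilde S\in\mathcal S$ and $\|\tilde\Gamma-\Gamma A\|\le e$. Put $E=\max_{i,k}|A_{ik}|\operatorname{dist}(\theta_i,\tilde\theta_k)$. Then at least one of the following holds:*

*(a) $E\le e/c_1$.*

*(b) $r\ge2j+2$, and at most $r-2j$ of the $\theta_i$ lie within distance $c_1$ of any direction.*

*If the $\theta_i$ are pairwise at distance at least $\Delta$, then (a) holds with $c_1$ depending on $\Delta$.*

*Proof.* Consider a sequence along which $E>0$ and $e/E\to0$. Pass to a subsequence on which $S$ converges and the maximum is attained at a fixed pair $(i_0,k)$. Choose a unit vector $v\perp\tilde\theta_k$ with $v'\theta_{i_0}=\operatorname{dist}(\theta_{i_0},\tilde\theta_k)$. Put

$$
z_i=A_{ik}\,v'\theta_i/E .
$$

Then $\max_i|z_i|=1$, so we may assume that $z$ converges to a nonzero vector. Contract one slot of (A.1) with $v$ and divide by $E$. In the limit,

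$$
\sum_iz_ib_{i,\ell}\theta_i^{\otimes(\ell-1)}=0,\qquad 1\le\ell<m.
$$

Replacing $(\theta_i,b_{i,\ell},z_i)$ by $(-\theta_i,(-1)^\ell b_{i,\ell},-z_i)$ preserves these equations and $\Gamma$. We may therefore assume that parallel limit indices are equal. Call the distinct ones $\vartheta_a$, and put

$$
\mu_{a,\ell}=\sum_{i:\,\theta_i=\vartheta_a}z_ib_{i,\ell}.
$$

For $\ell\ge1$, any $\ell$ or fewer of the tensors $\vartheta_a^{\otimes(\ell-1)}$ are linearly independent. To isolate one of them, contract with one vector orthogonal to each of the others but not to it, and fill the remaining slots with its own direction.

Consequently, $(\mu_{a,\ell})_a$ is either zero or has at least $\ell+1$ nonzero entries. This is trivially true for $\ell=0$ as well. In particular, the vector is zero for $\ell\ge r$.

By Assumption 2.1, $\Gamma_{\ge j}z\ne0$. Its degree-$\ell$ block is $\sum_a\mu_{a,\ell}\vartheta_a^{\otimes\ell}$. Thus $(\mu_{a,\ell})_a\ne0$ for some $\ell\ge j$, and $z$ is nonzero on at least $j+1$ groups of equal indices.

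None of these groups is a singleton $\{i\}$. Otherwise, part 2 of Assumption 2.1 would give $\mu_{a,\ell}=z_ib_{i,\ell}\ne0$ for some $\ell\ge r$.

The limit therefore has at least $j+1$ groups of size at least two. Hence $r\ge2j+2$, and every group has size at most $r-2j$. A sequence violating both (a) and (b), with $c_1\to0$, contradicts this. So does a sequence with $\Delta$-separated indices that violates (a). ∎

The next two lemmas construct the least favourable loadings. Their constants depend only on $r$.

For $u\in\mathbb R$, let $\theta(u)=(1,u,0,\dots,0)'/\sqrt{1+u^2}$. Given $D=\operatorname{diag}(u_1,\dots,u_r)$ and $\mathbf b_0,\dots,\mathbf b_r\in\mathbb R^r$, let $G(D,\mathbf b)$ be the vector of single-index functions with entries

$$
G_k(x)=\sum_{\ell=0}^r\mathbf b_{\ell(k)}(1+u_k^2)^{\ell/2}h_\ell(x'\theta(u_k)).
$$

By (1), its coefficient vector on $h_{\ell-i}(x_1)h_i(x_2)$ is $\binom\ell i^{1/2}D^i\mathbf b_\ell$.

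**Lemma A.2.** *Fix a sufficiently small $\sigma=\sigma(r)\in(0,1/2)$, and let $\nu\in\{0,\sigma\}$. For $a=0,\dots,j$, take cluster sizes $n_a\ge1$ summing to $r$ and spacings $s_a\in(0,1]$. Let $0=u_1<\dots<u_r$ be the nodes*

$$
\frac\sigma r\Big(a+\frac{is_a}{2r}\Big),\qquad 0\le a\le j,\quad 0\le i<n_a .
$$

*There are vectors $\mathbf b_\ell$ of norm at most $C$ for which $G=G(D,\mathbf b)$ has the following properties, uniformly in the spacings.*

*(i) The entries of $G$ are orthonormal.*

*(ii) $|\mathbf 1'D^i\mathbf b_\ell|\le\chi:=C\nu\max_as_a^{n_a-1}$ for $0\le i<\ell\le r$.*

*(iii) The degree-$r$ part of each $G_k$ has norm at least $\nu$. If $\nu=0$, it vanishes.*

*(iv) For every $z\in\mathbb R^r$, the part of $z'G$ of degree at least $j$ has norm at least $c\|z\|$.*

*Proof.* Give $\mathbf b_r$ the entry $\nu(-1)^i\binom{n_a-1}i$ at node $i$ of cluster $a$. This gives (iii). Each cluster contributes to $\mathbf 1'D^h\mathbf b_r$ a finite difference of $\nu u^h$ of order $n_a-1$, with step at most $s_a$. This gives (ii) for $\ell=r$.

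Apply Gram–Schmidt to $\mathbf 1,D\mathbf 1,\dots,D^{r-1}\mathbf 1$ to obtain an orthogonal matrix $Q=(v_0,\dots,v_{r-1})$. Set

$$
(\mathbf b_0,\dots,\mathbf b_{r-1})=Q(I_r+X),
$$

with $X$ lower triangular. Then $\mathbf b_\ell\in\operatorname{span}(v_\ell,\dots,v_{r-1})$. Hence $\mathbf 1'D^i\mathbf b_\ell=0$ for $i<\ell<r$, which completes (ii).

The Gram matrix of $G$ is $\sum_\ell\sum_{i\le\ell}\binom\ell iD^i\mathbf b_\ell\mathbf b_\ell'D^i$. After conjugation by $Q$, condition (i) reads

$$
X+X'=-XX'-\mathcal E(X).
$$

The symmetric matrix $\mathcal E(X)$ collects the terms with $i\ge1$ or $\ell=r$. Since $\|D\|\le\sigma$ and $\nu\le\sigma$, both its norm and its Lipschitz constant on $\{\|X\|\le1\}$ are at most $C\sigma^2$, with $C$ independent of $\sigma$.

The map $X\mapsto X+X'$ is an isomorphism from lower triangular to symmetric matrices. For small $\sigma$, the equation is thus a fixed-point problem for a contraction on a ball of radius $O(\sigma^2)$. It has a solution with $\|X\|\le1/2$, which proves (i).

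For (iv), let $\mathcal K=\operatorname{span}(\mathbf 1,\dots,D^{j-1}\mathbf 1)$, with $\mathcal K=\{0\}$ if $j=0$. The vectors $\mathbf b_j,\dots,\mathbf b_{r-1}$ form a basis of $\mathcal K^\perp$ with smallest singular value at least $1/2$. The squared norm in (iv) is therefore at least

$$
\sum_{i=0}^j\sum_{\ell=j}^{r-1}(\mathbf b_\ell'D^iz)^2\ge\frac14\sum_{i=0}^j\|\operatorname{Proj}_{\mathcal K^\perp}D^iz\|^2 .
$$

This proves (iv) for $j=0$.

For $j\ge1$, allow $s_a\in[0,1]$. At least $j+1$ nodes remain distinct, so $\mathcal K$ keeps dimension $j$. The right side is thus continuous in $z$ and the spacings.

Suppose that it vanishes at some $z\ne0$. Then $z=\pi(D)\mathbf 1$ for a nonzero polynomial $\pi$ of degree $i_0<j$, and $D^{j-i_0}z\in\mathcal K$. This produces a polynomial of degree exactly $j$ that vanishes at all the nodes, which is impossible. Compactness gives (iv). ∎

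We move the nodes by a rank-one modification of $D$. This operation is familiar from Gaussian quadrature (Golub, 1973).

**Lemma A.3.** *Take $D$, $G$ and $\chi$ from Lemma A.2. Suppose that*

$$
B(D+\mathbf a\mathbf 1')=\tilde DB,
$$

*where $\|\mathbf a\|\le1$, $\|B\|\le2$, and $\tilde D$ is diagonal with entries $\tilde u_k\in[-2\sigma,2\sigma]$.*

*(i) There is $\tilde G=G(\tilde D,\tilde{\mathbf b})$ with $\|\tilde G-BG\|\le C\|\mathbf a\|\chi$.*

*(ii) If $B$ is orthogonal and $\|\mathbf a\|\chi\le c$, the entries of $\tilde G$ can also be taken orthonormal.*

*Proof.* Put $M=D+\mathbf a\mathbf 1'$ and $\tilde{\mathbf b}_\ell=B\mathbf b_\ell$. For $i\le\ell$,

$$
\tilde D^i\tilde{\mathbf b}_\ell-BD^i\mathbf b_\ell=B(M^i-D^i)\mathbf b_\ell=B\sum_{h<i}M^{i-1-h}\mathbf a\,(\mathbf 1'D^h\mathbf b_\ell).
$$

Lemma A.2(ii) now gives (i).

For (ii), write $\varepsilon=\|\mathbf a\|\chi$. The Gram matrix of $\tilde G$ is $I_r+O(\varepsilon)$. Let $\mathcal L_k$ be the space of polynomials of degree at most $r$ in $x'\tilde\theta_k$, where $\tilde\theta_k=\theta(\tilde u_k)$. Let $P_k$ be the orthogonal projection on $\mathcal L_k$. By (1),

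$$
P_kh_\ell(x'\tilde\theta_i)=(\tilde\theta_k'\tilde\theta_i)^\ell h_\ell(x'\tilde\theta_k).
$$

Hence $\|g-P_kg\|\le C\sigma\|g\|$ for $g\in\mathcal L_i$, with $C$ independent of $\sigma$.

Suppose that orthonormal functions $\bar G_i\in\mathcal L_i$ have been constructed for $i<k$, with $\|\bar G_i-\tilde G_i\|\le C\varepsilon$. For small $\sigma$, the functions $P_k\bar G_i$ have Gram matrix at least $I_{k-1}/2$. Moreover,

$$
\langle\tilde G_k,P_k\bar G_i\rangle=\langle\tilde G_k,\bar G_i\rangle=O(\varepsilon).
$$

Subtract from $\tilde G_k$ its projection on their span, and normalize. The result $\bar G_k$ lies in $\mathcal L_k$, is orthogonal to every earlier $\bar G_i$, and is within $C\varepsilon$ of $\tilde G_k$. After $r$ steps, replace $\tilde G$ by $\bar G$. ∎

The last two lemmas concern Algorithm 1. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments given $\mathcal F_{t-1}$. Put $\alpha=0$ under (P) and $\alpha=l_N^\beta$ under (S).

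On a cell, let $z'a^*$ be the least-squares projection of $q_t$ under the uniform law. Then $\|a^*\|\le R-1$. Taylor's theorem, and the boundedness of this projection in the supremum norm, give $|q_t-z'a^*|\le CR\alpha$ on the cell.

**Lemma A.4.** *Under Assumptions 3.1 and 3.2, for each period and cell,*

$$
\mathbb E_t\|a_{n^*}-a^*\|^2\le CR^C\Big(\alpha^2+\frac1{1+n^*}\Big),\qquad \|\mathbb E_ta_{n^*}-a^*\|\le CR^C\Big(\alpha+\frac1{1+n^*}\Big).
$$

*Proof.* Condition on $\mathcal F_{t-1}$, which fixes the blocks. Write $z_i=z(x_{it})$, and let $F_i$ be the conditional distribution function of $\epsilon_{it}$. Put $w_n=a_n-a^*$ and

$$
\mu_n(w)=J^{-d}\sum_{i\in\text{block }n}z_i\{F_i(z_i'w)-\tau\}.
$$

A $K$-Lipschitz density is bounded by $K$. So, given the earlier blocks, $U_n$ has mean $-\mu_n(w_{n-1})+O(R\alpha)$. Also $\|U_n\|\le C$.

The error densities are at least $1/(2K)$ on $[-1/(2K^2),1/(2K^2)]$. By the choice of $J$, there is $c_0\in(0,1)$, depending only on $d$, $p$ and $K$, such that

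$$
w'\mu_n(w)\ge c_0\|w\|^2/R\qquad\text{for }\|w\|\le2R. \tag{A.6}
$$

Lipschitz continuity gives $\mu_n(w)=H_nw+O(\|w\|^2)$, where $H_n=J^{-d}\sum_ig_{it}(0)z_iz_i'$ is fixed by the conditioning. The eigenvalues of $H_n$ lie in $[c_0/R,2K]$. With $\bar n=n+n_0$, it follows that $\|I-\sigma_nH_n\|\le1-2/\bar n$.

We use an elementary recursion bound of the type in Chung (1954). For nonnegative quantities,

$$
x_n\le\Big(1-\frac2{\bar n}\Big)x_{n-1}+\frac{L_1}{\bar n}+\frac{L_2}{\bar n^2}\ \text{ for all }n\ge1\quad\Longrightarrow\quad x_n\le L_1+\frac{n_0x_0+L_2}{\bar n}. \tag{A.7}
$$

To verify it, multiply by $\bar n(\bar n-1)$ and sum.

Let $v_n=\mathbb E_t\|w_n\|^2$. Projection cannot increase the distance to $a^*$. By (A.6) and Young's inequality,

$$
v_n\le(1-2/\bar n)v_{n-1}+CR^C(\alpha^2/\bar n+1/\bar n^2).
$$

Since $n_0\le CR$ and $v_0\le R^2$, (A.7) gives $v_n\le CR^C(\alpha^2+1/\bar n)$.

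The projection moves the iterate by at most $C\sigma_n$, and only when $\|w_{n-1}+\sigma_nU_n\|>1$. This event has probability at most $C(v_{n-1}+\sigma_n^2)$. Therefore

$$
\|\mathbb E_tw_n\|\le(1-2/\bar n)\|\mathbb E_tw_{n-1}\|+C\sigma_n(v_{n-1}+R\alpha+\sigma_n^2).
$$

The last term is at most $CR^C(\alpha/\bar n+1/\bar n^2)$. Apply (A.7) again. ∎

**Lemma A.5.** *Under Assumptions 3.1–3.3, $\mathbb E\|\hat\Omega_a-\Omega_a(S^0)\|\le C\delta$ for $a=1,2$.*

*Proof.* Put $\xi_t=\hat q_t-q_t$. Let $\mathcal G$ consist of the $\Lambda_k$ and the $\mathcal H_{\mathbf p}$ with $|\mathbf p|<m$. We first show that, for $g\in\mathcal G$,

$$
\mathbb E\|\xi_t\|^2\le C\delta,\qquad \mathbb E|\mathbb E_t\langle\xi_t,g\rangle|\le C\delta,\qquad \mathbb E\operatorname{Var}_t\langle\xi_t,g\rangle\le C/N. \tag{A.8}
$$

Let $\mu$ be the Gaussian measure of a cell. The Gaussian density varies by a bounded factor within a cell; under (S), this holds because $l_N\log N$ is bounded. Each subcube count thus stochastically dominates a $\operatorname{Bin}(N,c\mu)$ variable. Since $\mathbb E\{1+\operatorname{Bin}(N,\pi)\}^{-1}\le1/(N\pi)$, summing over the subcubes gives

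$$
\mathbb E(1+n^*)^{-1}\le C/(N\mu).
$$

Under (P), $\xi_t=z'(a_{n^*}-a^*)$ everywhere. Lemma A.4 bounds all three quantities in (A.8) by $C/N$, and $1/N\le C\delta$.

Under (S), sums over the cells satisfy $\sum\mu R^C\le C$ and $\sum R^C\le C(\log N)^Cl_N^{-d}$. The region outside the cells contributes $O(1/N)$ to the first two quantities and nothing to the third. By Lemma A.4, the first two are at most

$$
C\sum\mu R^C\Big(l_N^\beta+\frac1{N\mu}\Big)+\frac CN\le C(\log N)^CN^{-\beta/(\beta+d)}\le C\delta .
$$

The last step uses $(1+\varsigma)/2<\beta/(\beta+d)$.

Estimates in different cells are conditionally independent. Since $\beta>d$, the third quantity is at most

$$
C\sum\mu^2R^C\Big(l_N^{2\beta}+\frac1{N\mu}\Big)\le\frac CN .
$$

This proves (A.8). In both cases, $\|q_t\|$ and $\|\hat q_t\|$ are bounded by a constant.

Define the operators

$$
\mathcal C=T^{-1}\sum_tq_t\otimes q_t,\qquad \hat{\mathcal C}=T^{-1}\sum_t\hat q_t\otimes\hat q_t,\qquad \mathcal D=\hat{\mathcal C}-\mathcal C .
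$$

For $g_1,g_2\in\mathcal G$,

$$
\langle g_1,\mathcal Dg_2\rangle=\frac1T\sum_t\big\{\langle q_t,g_1\rangle\langle\xi_t,g_2\rangle+\langle\xi_t,g_1\rangle\langle q_t,g_2\rangle+\langle\xi_t,g_1\rangle\langle\xi_t,g_2\rangle\big\}.
$$

The weights $\langle q_t,g\rangle$ are bounded and $\mathcal F_{t-1}$-measurable. Split each linear term into its conditional mean and a martingale difference. By (A.8), the averaged conditional means and the quadratic term have expected modulus $O(\delta)$. The averaged martingale differences have variance $O(1/(NT))$. Hence

$$
\mathbb E|\langle g_1,\mathcal Dg_2\rangle|\le C\delta . \tag{A.9}
$$

The entries of $\hat\Omega_a-\Omega_a(S^0)$ are $\langle\mathcal H_{\mathbf p},(\hat{\mathcal C}^a-\mathcal C^a)\mathcal H_{\mathbf p'}\rangle$. So (A.9) proves the claim for $a=1$.

For $a=2$, write $\hat{\mathcal C}^2-\mathcal C^2=\mathcal D\mathcal C+\mathcal C\mathcal D+\mathcal D^2$. Each $\mathcal C\mathcal H_{\mathbf p}$ is a combination of the $\Lambda_k$ with bounded coefficients, so (A.9) controls the first two terms. For the third,

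$$
\mathbb E\|\mathcal D\|^2\le CT^{-1}\sum_t\mathbb E\|\xi_t\|^2\le C\delta .
$$

This completes the proof. ∎
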